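# Goal-Directed Exploration with Q-Learning and Q-hat-Learning: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** action-penalty representation, admissible and consistent Q-values, complexity, goal-directed exploration, potential function, Q-hat-learning, Q-learning

## Abstract

Koenig and Simmons bounded the number of actions that a greedy agent executes before it reaches a goal state in a finite, safely explorable state space. Their theorem concerns undiscounted learning with action penalties. It covers Q-learning from consistent initial values in deterministic state spaces and Q-hat-learning from admissible initial values in arbitrary ones. It gives an explicit bound in terms of the initial values, and hence $O(ed)$ for $e$ state-action pairs and largest goal distance $d$. Their proof tracks consistency, monotonicity, admissibility, and a count of the executions that leave the state unchanged. We obtain the same bound from one induction on distance and a one-step estimate, with admissibility as the only property tracked. The argument also shows that the factor two in the bound is needed only for actions that can leave the state unchanged, and that admissible initial values suffice for Q-learning in deterministic state spaces.

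---

This note gives a self-contained proof of Theorems 10 and 11 of Koenig and Simmons [1], the complexity results behind their article [2]. We keep their notation and, like [1], treat the undiscounted case with action-penalty representation.

The closest earlier proof is the one in [1]. The deterministic case goes back to [3]. The idea of measuring progress by the total error of the values plus the estimate at the current state is due to Ishida and Korf [4]. Their argument applies to state values when every action changes the state (see [5, Section 6]), and Theorem 9 of [1] adapts it to Q-values. We use this idea too, as well as an induction on distance like the one in Theorem 1 of [1]. The simplification comes from two changes. The induction is applied to all times at once, and the errors are given fixed weights.

After the definitions, we show that the Q-values are admissible at all times. We then show that every action execution lowers a non-negative quantity by at least one. The bounds of [1] come last.

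The set $S$ of states is finite, and $G \subseteq S$ is the set of goal states. Each state $s$ has a finite, non-empty set $A(s)$ of actions. Executing $a \in A(s)$ leads to an arbitrary member of the non-empty set $succ(s,a) \subseteq S$. The goal distance $gd(s)$ is the least number of executions within which a goal state can be reached from $s$, whatever their outcomes. As in [1], all goal distances are finite, which is what safe explorability provides once irrelevant states are discarded. Let $e := \sum_{s \in S} |A(s)|$ and $d := \max_{s \in S} gd(s)$, and define

$$Q^*(s,a) := -1 - \max_{s' \in succ(s,a)} gd(s') \qquad \text{for } s \in S \setminus G \text{ and } a \in A(s).$$

The first action of an optimal strategy brings the agent closer to a goal under every outcome. In other words,

$$\text{every } s \in S \setminus G \text{ has an action } a \text{ with } Q^*(s,a) \geq -gd(s). \tag{1}$$

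(We use only (1) and the fact that $gd$ is a non-negative integer that vanishes on $G$. Both also hold if $gd(s)$ is read as the least worst-case distance from $s$ to an individual goal state.)

The agent stores real numbers $Q(s,a)$, which are zero for $s \in G$. We write $U(s) := \max_{a \in A(s)} Q(s,a)$. The Q-values are called

- *admissible* if $Q^*(s,a) \leq Q(s,a) \leq 0$, and
- *consistent* if $-1 + \min_{s' \in succ(s,a)} U(s') \leq Q(s,a) \leq 0$,

in each case for all $s \in S \setminus G$ and $a \in A(s)$. A superscript $t$ marks the value of a variable after $t$ executions and their updates.

All cases of the theorem are instances of one algorithm, **Greedy**. It stops if $s^t \in G$. Otherwise it executes any action $a^t$ with $Q^t(s^t,a^t) = U^t(s^t)$, observes $s^{t+1} \in succ(s^t,a^t)$, and updates the single value $Q(s^t,a^t)$. It may always use the *min update*

$$Q^{t+1}(s^t,a^t) := \min\bigl(Q^t(s^t,a^t),\, -1 + U^t(s^{t+1})\bigr).$$

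If $succ(s^t,a^t)$ has only one element, it may instead use the *plain update*

$$Q^{t+1}(s^t,a^t) := -1 + U^t(s^{t+1}).$$

(The algorithms called admissible in [1] are the plain update from consistent values in deterministic state spaces, and the min update from admissible values in deterministic or non-deterministic state spaces.)

**Theorem 1** *If the initial Q-values of Greedy are admissible or consistent, then its Q-values are admissible at all times.*

Proof by induction on the positive integer $-Q^*(s,a)$: Neither update produces a positive value from non-positive ones, so we only need to show that $Q^t(s,a) \geq Q^*(s,a)$ for all $t$.

The number $Q^t(s,a)$ is either the initial value or a number $-1 + U^r(s')$ stored by an earlier update. If it is an admissible initial value, we are done. Otherwise

$$Q^t(s,a) \geq -1 + U^r(s') \qquad \text{for some time } r \text{ and some } s' \in succ(s,a),$$

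where $r = 0$ serves for a consistent initial value. It therefore suffices to show that $U^r(s') \geq -gd(s')$. For $s' \in G$, both sides are zero. For $s' \notin G$, choose an action $a'$ of $s'$ by (1). Then $-Q^*(s',a') \leq gd(s') < -Q^*(s,a)$, so

$$U^r(s') \geq Q^r(s',a') \overset{\text{Induction}}{\geq} Q^*(s',a') \overset{(1)}{\geq} -gd(s'). \qquad \blacksquare$$

Give an action the weight $w(s,a) := 2$ if $s \in succ(s,a)$, and $w(s,a) := 1$ otherwise. Define

$$B^t := -U^t(s^t) + \sum_{s \in S \setminus G} \sum_{a \in A(s)} w(s,a)\bigl(Q^t(s,a) - Q^*(s,a)\bigr).$$

**Theorem 2** *If the initial Q-values of Greedy are admissible or consistent, then it reaches a goal state after at most $B^0$ action executions.*

Proof: By Theorem 1, $B^t \geq 0$ at all times, so it suffices to show that every execution lowers $B$ by at least one. Abbreviate $s := s^t$, $a := a^t$, $s' := s^{t+1}$, and $w := w(s,a)$, and let $\delta := Q^t(s,a) - Q^{t+1}(s,a)$. Since $a$ is chosen greedily, both updates give

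$$U^t(s) - \delta = Q^{t+1}(s,a) \leq -1 + U^t(s'). \tag{2}$$

Moreover,

$$U^{t+1}(s') \geq U^t(s') - (w-1)\,\delta, \tag{3}$$

for the following reasons.

- If $w = 1$, then $s' \neq s$, and the update does not affect $U(s')$.
- If $w = 2$, then $\delta \geq 0$. Indeed, the min update never raises a value, and the plain update is available only if $succ(s,a) = \{s\}$, in which case $\delta = 1$. Lowering one Q-value by $\delta$ lowers no U-value by more than $\delta$.

Hence

$$B^t - B^{t+1} = U^{t+1}(s') - U^t(s) + w\delta \overset{(3)}{\geq} U^t(s') - U^t(s) + \delta \overset{(2)}{\geq} 1. \qquad \blacksquare$$

**Theorem 3** (Theorems 10 and 11 of [1]) *If the initial Q-values of Greedy are admissible or consistent, then it reaches a goal state after at most*

$$2 \sum_{s \in S \setminus G} \sum_{a \in A(s)} \Bigl(Q^0(s,a) + \max_{s' \in succ(s,a)} gd(s') + 1\Bigr) - U^0(s^0)$$

*action executions, and thus after $O(ed)$ action executions.*

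Proof: The summands are the numbers $Q^0(s,a) - Q^*(s,a)$, which lie between $0$ and $d+1$ by Theorem 1. Since $w \leq 2$, the expression is at least $B^0$, and Theorem 2 gives the first claim. Theorem 1 and (1) also give $-U^0(s^0) \leq gd(s^0) \leq d$. The expression is therefore at most $2e(d+1) + d$, which is at most $5ed$ if $d \geq 1$. If $d = 0$, the agent starts in a goal state. $\blacksquare$

(The weight two cannot be replaced by a smaller constant. Take a deterministic chain $x_k \to x_{k-1} \to \dots \to x_0$ with start state $x_k$ and goal state $x_0$, and add an action that leads from $x_k$ to itself. Initialize this action with $0$ and the chain actions with $Q^*$. The agent executes the added action at least $k$ times and then walks down the chain, for at least $2k$ executions in all. With weight $c$ on the added action, $B^0$ would be $c(k+1)$.)

In comparison with [1], Theorem 1 takes the place of Theorems 1 to 8 there. It needs no separate proofs that consistency implies admissibility, that one update preserves consistency, and that the other preserves admissibility. The weights take the place of the counter $loop^t$ and of the two simultaneous induction hypotheses in Theorem 9 there. They also remove the need for the Q-values to decrease monotonically, because the sign of $\delta$ matters only when $w = 2$, where it can be read off the update. This is why the plain update needs only admissible initial values here.

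## References

[1] S. Koenig and R. G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms: The proofs. Technical Report CMU-CS-95-177, Carnegie Mellon University, 1995.

[2] S. Koenig and R. G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning* 22:227–250, 1996.

[3] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning applied to finding shortest paths in deterministic domains. Technical Report CMU-CS-93-106, Carnegie Mellon University, 1992.

[4] T. Ishida and R. E. Korf. Moving target search. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1991.

[5] V. K. Bulitko and V. Bulitko. On backtracking in real-time heuristic search. arXiv:0912.3228, 2009.
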